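\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SRn}{\mathbb{SR}^{n\times n}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Ran}{\mathrm{Ran}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Convergence Proof for a Riemannian Inexact Gauss-Newton
Method for Least Squares Inverse Eigenvalue Problems}
\author{Claude}
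\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Yao, Bai, Jin, and Zhao
[arXiv:1806.06327] for their Riemannian inexact Gauss-Newton method for the
least squares inverse eigenvalue problem. If the residual mapping is small
enough at an accumulation point of the iterates and its differential has
maximal rank there, then the whole sequence converges to that point linearly,
and quadratically if the residual vanishes. Injective and surjective
differentials are both covered. We work in exact arithmetic. When the
differential has a kernel, the inner conjugate gradient iteration is started
orthogonally to it (for instance at zero), and an example shows that this
condition cannot be dropped. The proof consists of a one-step estimate and a
geometric series. It uses no Hessian, no capture theorem, no perturbation
bound for pseudoinverses, and no global convergence result.
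\end{abstract}

\section{Introduction}\label{sec1}

In an inverse eigenvalue problem one looks for a matrix of a given form whose
spectrum matches given data; see \cite{CG05} for theory and applications. An
exact match may be impossible, and this led Chen and Chu \cite{CC96} to the
following formulation.

\medskip
{\bf LSIEP.} {\em Let $A_0,\ldots,A_l$ be real symmetric matrices of order
$n$, and let $\Lambda_m^*={\rm diag}(\lambda_1^*,\ldots,\lambda_m^*)$ hold
$m\le n$ prescribed real eigenvalues. Minimize
\[
\frac12\Big\|A_0+\sum_{i=1}^l c_iA_i
-Q\,{\rm blkdiag}(\Lambda_m^*,\Lambda)\,Q^T\Big\|_F^2
\]
over vectors $\bc\in\R^l$, orthogonal matrices $Q$, and real diagonal
matrices $\Lambda$ of order $n-m$.}
\medskip

Chen and Chu solved the LSIEP by lift and projection, which Bloor Riley, Webb,
and Baker \cite{BWB25} later identified as a Riemannian gradient method. Yao,
Bai, Jin, and Zhao \cite{YBJZ18} introduced a Riemannian Gauss-Newton method
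with inexact conjugate gradient (CG) solves, a steepest descent safeguard, and
an Armijo line search. Their main result \cite[Theorem 3.5]{YBJZ18} gives
linear convergence to an accumulation point at which the differential has full
rank and the residual is small, and quadratic convergence if the residual is
zero. Their proof, the only one known to us, has four stages. A global
convergence theorem makes the accumulation point stationary. Positivity of the
Riemannian Hessian and a capture argument \cite{B99} give convergence of the
whole sequence. A comparison with the exact Gauss-Newton step shows that the
unit step is accepted. Finally, the rate comes from a Taylor formula involving
the Hessian of the pullback and from two lemmas of \cite{AMS08}.

Other local analyses cover parts of this statement. For the Euclidean theory
of exact and approximate Gauss-Newton steps, see \cite{DS96,GLN07}. On
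manifolds, Breiding and Vannieuwenhoven \cite{BV18} treated exact, undamped
steps started near a local minimizer with injective differential. Zeng
\cite{Z21} treated exact, undamped steps for rank-deficient Euclidean systems.
The last two works rest on Wedin's perturbation bounds, and neither deals with
a line search or a safeguard.

In this paper we replace the four stages by one lemma and one summation. Write
$J$ for the differential of the residual mapping at the current iterate,
$\gamma$ for the norm of the gradient, and $F_+$ for the residual after a full
step. Then $J^*F_+=O(\gamma^2)$. When the residual is small, this relation
shows both that the full step passes the Armijo test and that the gradient norm
is at least halved. The steps are therefore summable, and stationarity,
convergence, and the two rates follow together. The differential need only
have maximal rank, provided that CG is started orthogonally to its kernel.

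The ingredients are classical. Trapping the iterates by a geometric series is
Kantorovich's device. It was applied to Gauss-Newton iterations by Ben-Israel
\cite{BI66} and by Deuflhard and Heindl \cite{DH79}, and the proof of
\cite[Theorem 5.1]{Z21} is the closest in outline to ours. Measuring progress
by the gradient is usual for inexact Newton methods
\cite{DES82}, \cite[Section 7.1]{NW06}. The acceptance of unit steps for
Armijo parameters below $1/2$ goes back to Dennis and Mor\'e \cite{DM77}, and
our bound on the step length is the one in \cite[Lemma 3.2]{YBJZ18}. Our
contribution is to combine these ideas so that the rest of the earlier
argument is not needed. None of the results just mentioned is assumed below.

Our notation is as follows. The sets $\SRn$, $\co(n)$, and $\cd(n)$ consist of
the real symmetric, orthogonal, and diagonal matrices of order $n$, and $\be_i$
is the $i$th coordinate vector. Vectors and matrices carry the Euclidean and
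Frobenius inner products $\ip{\cdot}{\cdot}$ and norms $\|\cdot\|$. For a
linear operator $J$, we write $\|J\|$, $J^*$, and $\Ran J$ for its operator
norm, adjoint, and range.

Section \ref{sec2} recalls the method. Section \ref{sec3} contains the
convergence analysis, with the whole proof of the main theorem in section
\ref{sec32}. Section \ref{sec4} concludes the paper.

\section{Riemannian inexact Gauss-Newton method}\label{sec2}

In this section we state the method of \cite{YBJZ18}. Give
$\cn:=\R^l\times\co(n)\times\cd(n-m)$ the Riemannian metric induced by the
Frobenius inner product, and let $\dist$ be the Riemannian distance. For
$X=(\bc,Q,\Lambda)\in\cn$, put
$\overline\Lambda:={\rm blkdiag}(\Lambda_m^*,\Lambda)$ and
\[
H(X):=A_0+\sum_{i=1}^lc_iA_i-Q\overline\Lambda Q^T,
\qquad h(X):=\frac12\|H(X)\|^2 .
\]
The LSIEP asks for a minimizer of $h$ on $\cn$.

We identify all tangent spaces of $\cn$ with the fixed Euclidean space
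\[
\cv:=\{(\bu,\Omega,U)\ |\ \bu\in\R^l,\ \Omega=-\Omega^T\in\R^{n\times n},\
U\in\cd(n-m)\}
\]
by the isometry $(\bu,\Omega,U)\mapsto(\bu,Q\Omega,U)$. The differential
${\rm D}H(X)$ then becomes the operator $J_X:\cv\to\SRn$ given by
\begin{equation}\label{eq:J}
J_X(\bu,\Omega,U)=\sum_{i=1}^lu_iA_i
-Q\big(\Omega\overline\Lambda-\overline\Lambda\Omega
+{\rm blkdiag}(0,U)\big)Q^T,
\end{equation}
and the Riemannian gradient of $h$ becomes $g(X):=J_X^*H(X)$. The retraction is
\[
R_X(\bu,\Omega,U):=\big(\bc+\bu,\ {\rm qf}(Q+Q\Omega),\ \Lambda+U\big),
\]
where ${\rm qf}$ is the orthogonal factor of the QR factorization whose
triangular factor has a positive diagonal. It is smooth on $\cn\times\cv$
because $I+\Omega$ is invertible. Any other smooth retraction would serve
equally well. We abbreviate $J_k:=J_{X_k}$ and $g_k:=g(X_k)$.

\begin{algorithm}\label{alg}
{\rm (The method of \cite[Algorithm 2.1]{YBJZ18})}
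\begin{description}
\item[Step 0.] Fix $X_0\in\cn$, $\beta,\eta_{\max}\in(0,1)$, and
$\sigma\in(0,\frac12)$, and put $k:=0$.
\item[Step 1.] Put $\eta_k:=\min\{\eta_{\max},\|g_k\|\}$. Run CG on
$J_k^*J_kd=-g_k$, and take for $d_k$ a CG iterate $d$ with
\begin{align}
\|J_k^*J_kd+g_k\|&\le\eta_k\|g_k\|,\label{eq:tol1}\\
\ip{g_k}{d}&\le-\eta_k\|d\|^2.\label{eq:tol2}
\end{align}
If there is none, take $d_k:=-g_k$.
\item[Step 2.] Put $X_{k+1}:=R_{X_k}(t_kd_k)$, where $t_k$ is the largest
$t\in\{1,\beta,\beta^2,\ldots\}$ with
\begin{equation}\label{eq:armijo}
h(R_{X_k}(td_k))-h(X_k)\le\sigma t\ip{g_k}{d_k}.
\end{equation}
\item[Step 3.] Increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}

Throughout, CG is run in exact arithmetic, to termination if necessary, from a
starting vector in $\Ran J_k^*=(\ker J_k)^\perp$. The starting vector is not
specified in \cite{YBJZ18}. Zero is always admissible, and every vector is
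admissible when $J_k$ is injective. The subspace $\Ran J_k^*$ contains $g_k$
and is invariant under $J_k^*J_k$, which is positive definite on it. Hence all
CG iterates lie in $\Ran J_k^*$, and the last one solves the equation exactly
\cite{GV96}. In particular, {\em some CG iterate satisfies}
(\ref{eq:tol1}).

Since $\eta_k<1$, the vector $-g_k$ satisfies (\ref{eq:tol2}), so $d_k$ always
does. If $g_k\ne0$, then $d_k\ne0$ and $\ip{g_k}{d_k}<0$. If $g_k=0$, then
$d_k=0$. Thus Step 2 terminates, and {\em $\|H(X_k)\|$ is nonincreasing}.

\section{Convergence Analysis}\label{sec3}

In this section, $\{X_k\}$ is a sequence produced by Algorithm \ref{alg}, and
$X_*$ is one of its accumulation points. We write
\[
r_k:=\|H(X_k)\|,\qquad \gamma_k:=\|g_k\|,\qquad e_k:=\dist(X_k,X_*).
\]

\subsection{Global Convergence}

The following result is \cite[Theorem 3.1]{YBJZ18}, where its proof is
omitted. We include the standard argument (cf.\ \cite{AMS08,B99}) for
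completeness only. It is not used later.

\begin{theorem}\label{thm:global}
The accumulation point $X_*$ satisfies $g(X_*)=0$.
\end{theorem}

\begin{proof}
Suppose not, and let $k$ run through the tail of a subsequence converging to
$X_*$. Then $\gamma_k$ and $\eta_k$ are bounded away from zero. By
(\ref{eq:tol2}), $\|d_k\|\le\gamma_k/\eta_k$. By Step 1, either $d_k=-g_k$ or
$(1-\eta_{\max})\gamma_k\le\|J_k\|^2\|d_k\|$. So $\|d_k\|$ is bounded and
bounded away from zero, and (\ref{eq:tol2}) gives $\ip{g_k}{d_k}\le-b$ for a
constant $b>0$. Taylor's formula on a compact set gives $a>0$ with
\[
h(R_{X_k}(td_k))-h(X_k)\le t\ip{g_k}{d_k}+at^2\qquad(0\le t\le1).
\]
Hence (\ref{eq:armijo}) holds when $at\le(1-\sigma)b$, and
$t_k\ge\bar t:=\min\{1,\beta(1-\sigma)b/a\}$. The nonincreasing sequence of
values of $h$ therefore drops by at least $\sigma\bar tb$ infinitely often,
which contradicts $h\ge0$.
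\end{proof}

\subsection{Convergence rate}\label{sec32}

We first fix two constants. Choose $L\ge1$ such that, whenever
$\dist(X,X_*)\le1$, $\|d\|\le1$, and $Y=R_X(d)$,
\begin{gather}
\|J_X\|\le L,\qquad
\max\{\|J_X-J_{X_*}\|,\ \|H(X)-H(X_*)\|\}\le L\,\dist(X,X_*),\label{eq:L1}\\
\max\{\dist(X,Y),\ \|J_Y-J_X\|\}\le L\|d\|,\qquad
\|H(Y)-H(X)-J_Xd\|\le L\|d\|^2.\label{eq:L2}
\end{gather}
Such an $L$ exists because $X$ and $d$ range over compact sets. Indeed, $H(X)$
and $J_X$ are polynomials in the entries of $X$, and the Euclidean distance is
at most $\dist$, which gives (\ref{eq:L1}). The bounds (\ref{eq:L2}) are the
mean value theorem and Taylor's formula along the curve $t\mapsto R_X(td)$.

We assume from now on that $J_{X_*}$ has {\em maximal rank}, that is,
${\rm rank}\,J_{X_*}\ge{\rm rank}\,J_X$ for all $X\in\cn$. This holds if
$J_{X_*}$ is injective or surjective. (We leave aside the case $J_X\equiv0$,
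in which the iterates never move.) Let $s$ be the smallest positive singular
value of $J_{X_*}$, and put
\[
\rho:=\frac{s}{2L}\le\frac12,\qquad B:=\{X\in\cn\ |\ \dist(X,X_*)\le\rho\}.
\]
Singular values move by at most the norm of a perturbation \cite{GV96}. For
$X\in B$ we have $\|J_X-J_{X_*}\|\le s/2$ and the rank cannot increase, so
every positive singular value of $J_X$ is at least $s/2$. Thus
\begin{equation}\label{eq:s}
\|J_X^*J_Xd\|\ge\frac{s^2}{4}\|d\|\qquad(X\in B,\ d\in\Ran J_X^*).
\end{equation}

The next lemma describes one iteration.

\begin{lemma}\label{lem:step}
There are $\epsilon_0>0$ and $C\ge1$, depending only on $L$, $s$, and $\sigma$,
such that if $X_k\in B$ and $r_k\le\epsilon_0$, then $d_k$ is a CG iterate,
$t_k=1$, and
\[
\dist(X_k,X_{k+1})\le C\gamma_k,\qquad \gamma_{k+1}\le Cr_k\gamma_k .
\]
\end{lemma}

\begin{proof}
We drop the index $k$ and put $F:=H(X)$. The constants in $O(\cdot)$ and the
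meaning of ``small $r$'' depend only on $L$, $s$, and $\sigma$. Note that
$\eta\le\gamma\le Lr$.

Let $d$ be any CG iterate satisfying (\ref{eq:tol1}), and put $w:=J^*Jd+g$.
For small $r$ we have $\|w\|\le\gamma^2\le\gamma/2$, so that
$\gamma/2\le\|J^*Jd\|\le2\gamma$. By (\ref{eq:s}) and $\|J\|\le L$, it follows
that $\|d\|\le8\gamma/s^2$ and $\|Jd\|\ge\gamma/(2L)$. Hence, for small $r$,
we have $\|d\|\le1$ and
\begin{equation}\label{eq:descent}
\ip{g}{d}=-\|Jd\|^2+\ip{w}{d}\le-\frac{\gamma^2}{4L^2}+O(\gamma^3)
\le-\frac{\gamma^2}{8L^2}.
\end{equation}
Since $\eta\|d\|^2=O(\gamma^3)$, the test (\ref{eq:tol2}) is passed for small
$r$. So the safeguard is not used, and we may take $d=d_k$.

Put $Y:=R_X(d)$ and $F_+:=H(Y)$. By (\ref{eq:L2}), $F_+=F+Jd+E$ with
$E=O(\gamma^2)$. Therefore
\begin{equation}\label{eq:key}
F_+=O(r),\qquad J^*F_+=w+J^*E=O(\gamma^2).
\end{equation}
Factoring $\|F_+\|^2-\|F\|^2$ and using (\ref{eq:key}), we get
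\begin{align*}
2h(Y)-2h(X)&=\ip{F+F_+}{Jd+E}\\
&=\ip{g}{d}+\ip{J^*F_+}{d}+\ip{F+F_+}{E}=\ip{g}{d}+O(r\gamma^2).
\end{align*}
By (\ref{eq:descent}) and $2\sigma<1$, this is at most $2\sigma\ip{g}{d}$ for
small $r$. Thus $t_k=1$ and $X_{k+1}=Y$. Finally, (\ref{eq:L2}) and
(\ref{eq:key}) give $\dist(X,Y)=O(\gamma)$ and
\[
g(Y)=J^*F_++(J_Y-J)^*F_+=O(\gamma^2)+O(\gamma r)=O(r\gamma).
\]
\end{proof}

Summing these estimates gives the main theorem.

\begin{theorem}\label{thm:main}
Let $X_*$ be an accumulation point of a sequence $\{X_k\}$ produced by
Algorithm {\rm\ref{alg}}, with CG run as in section {\rm\ref{sec2}}. Suppose
that ${\rm D}H(X_*)$ is injective, surjective, or more generally of maximal
rank. There are $\epsilon,K>0$, depending only on $L$, $s$, and $\sigma$, with
the following property. If $\|H(X_*)\|<\epsilon$, then $g(X_*)=0$ and the whole
sequence converges linearly to $X_*$, with
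\begin{equation}\label{eq:rate}
e_{k+1}\le K\|H(X_k)\|\,e_k\le\tfrac12e_k
\end{equation}
for all large $k$. If $H(X_*)=0$, then the convergence is quadratic, with
$e_{k+1}\le KLe_k^2$ for all large $k$.
\end{theorem}

\begin{proof}
Put $K:=4C^2L^2$ and $\epsilon:=\min\{\epsilon_0,\rho/K\}$. Then
$C\epsilon\le K\epsilon\le1/2$ and $2CL\epsilon\le\rho/2$. Since $X_*$ is an
accumulation point, there is a $k_0$ with $e_{k_0}\le\rho/2$ and
$r_{k_0}\le\epsilon$. By monotonicity, $r_k\le\epsilon$ for all $k\ge k_0$.

If $X_{k_0},\ldots,X_k\in B$, then Lemma \ref{lem:step} gives
$\gamma_{j+1}\le\gamma_j/2$ for $k_0\le j\le k$, and
\[
e_{k+1}\le e_{k_0}+C\sum_{j=k_0}^k\gamma_j
\le\frac\rho2+2C\gamma_{k_0}\le\frac\rho2+2CL\epsilon\le\rho .
\]
By induction, $X_k\in B$ and $\gamma_{k+1}\le\gamma_k/2$ for every $k\ge k_0$.
In particular $\gamma_k\to0$, so $g(X_*)=0$ by continuity.

Let $k\ge k_0$. The same series gives $\dist(X_k,X_j)\le2C\gamma_k$ for all
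$j>k$. Letting $X_j\to X_*$ along a subsequence, we obtain
\begin{equation}\label{eq:tail}
e_k\le2C\gamma_k .
\end{equation}
In the other direction, $g(X_*)=0$ and (\ref{eq:L1}) give
\[
\gamma_k=\big\|J_k^*\big(H(X_k)-H(X_*)\big)+(J_k-J_{X_*})^*H(X_*)\big\|
\le2L^2e_k .
\]
Therefore
\[
e_{k+1}\le2C\gamma_{k+1}\le2C^2r_k\gamma_k\le Kr_ke_k\le\tfrac12e_k,
\]
which is (\ref{eq:rate}). If $H(X_*)=0$, then $r_k\le Le_k$ by (\ref{eq:L1}),
and the quadratic rate follows.
\end{proof}

The gradient estimates of \cite[Corollary 3.6]{YBJZ18} are contained in this
argument.

\begin{corollary}
Under the hypotheses of Theorem {\rm\ref{thm:main}}, including
$\|H(X_*)\|<\epsilon$, we have $\gamma_{k+1}\le Cr_k\gamma_k$ for all large
$k$. If $H(X_*)=0$, then $\gamma_{k+1}\le2C^2L\gamma_k^2$ for all large $k$.
\end{corollary}

\begin{proof}
Use Lemma \ref{lem:step} and, when $H(X_*)=0$, the bound
$r_k\le Le_k\le2CL\gamma_k$ from (\ref{eq:L1}) and (\ref{eq:tail}).
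\end{proof}

\subsection{Rank condition}

In this section we compare our hypothesis with that of
\cite[Theorem 3.5]{YBJZ18}, where ${\rm D}H(X_*)$ is required to be
``surjective''. Since $\dim\cv-\dim\SRn=l-m$, surjectivity is impossible in
the overdetermined case $l<m$. The property used in
\cite[Lemma 3.2]{YBJZ18}, and characterized in \cite[Section 3.3]{YBJZ18}, is
injectivity. Theorem \ref{thm:main} covers both readings. Under the injective
reading, $J_X$ is injective on all of $B$, so the starting vectors of CG are
unrestricted there.

Maximal rank also allows repeated prescribed eigenvalues. If
$\lambda_i^*=\lambda_j^*$ with $i<j$, then (\ref{eq:J}) shows that
$(0,\be_i\be_j^T-\be_j\be_i^T,0)\in\ker J_X$ for every $X$, so $J_X$ is never
injective. If these vectors span $\ker J_{X_*}$, however, then $J_{X_*}$ has
maximal rank.

Under the surjective reading, some condition on the starting vectors is
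necessary.

\begin{example}\rm
Take $n=m=1$, $l=2$, $A_1=1$, and $A_0=A_2=\lambda_1^*=0$, and write
$\bc=(x,y)$. Then $H=x$, the differential is surjective, and $g=(x,0)$. Let
$0<x_0\le\min\{\eta_{\max},1/4\}$. Suppose that CG is started at
\[
d_k=(x_k^2-x_k,\ \theta_k),\qquad
\theta_k=0\ \ (k\mbox{ even}),\qquad \theta_k=\sqrt{x_k/2}\ \ (k\mbox{ odd}).
\]
This vector may be accepted at once, since (\ref{eq:tol1}) holds with equality
and (\ref{eq:tol2}) follows from $\|d_k\|^2\le x_k^2+x_k/2\le x_k-x_k^2$. The
full step changes $h$ by $\frac12(1+x_k)\ip{g_k}{d_k}$, so $t_k=1$ and
$x_{k+1}=x_k^2$. The iterates converge to a zero of $H$. But for even $k$ we
have $e_k\le x_k+\sum_{j\ge k}\theta_j\le2x_k$ and
$e_{k+1}\ge\theta_{k+1}=x_k/\sqrt2$, so $e_{k+1}/e_k^2$ is unbounded.
\end{example}

\section{Conclusions}\label{sec4}

We have reproved the convergence theorem of \cite{YBJZ18} from the relation
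(\ref{eq:key}) and a geometric series. The proof requires a small residual and
a differential of maximal rank at an accumulation point, with CG run in exact
arithmetic and started orthogonally to the kernel. The threshold for the
residual depends only on a smoothness bound, the smallest positive singular
value of the differential, and the Armijo parameter.

\end{document}
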